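# The cost of coherent margins in multivariate density estimation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A density estimator is *coherent up to $D$ variables* if it always returns a probability density, treats the variables symmetrically, and gives the same answer whether a variable is integrated out of the estimate or deleted from the data. We study the minimax mean integrated squared error of such estimators for periodic $q$-variate densities with Hölder smoothness $s>2$ and values in $[1/2,2]$. For $q=2$ we determine it for every $D\ge2$, up to logarithmic factors: it is $n^{-s/(s+1)}+\min(D/n,n^{-2/3})$. For $q\ge3$ and $C\log^2n\le D\le n^{o(1)}$, its exponent is $\min\{2s/(2s+q),4/(q+2)\}$. Once $D\ge n^{2/(q+4)}$, the kernel rate $n^{-4/(q+4)}$ is optimal up to a logarithmic factor. For $q\ge3$ and intermediate powers of $n$, our bounds need not match. The upper bounds come from a new binned estimator. The lower bounds allow arbitrary nonlinear estimators.

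KEY WORDS: histogram; marginal density estimation; minimax rate; non-signalling strategy

## 1. INTRODUCTION

A table with many fields is usually examined a few variables at a time. It is natural to require that the resulting pictures be margins of one probability distribution, and that the picture of two variables stay the same when a third is added to the database. Related requirements have recently been used to examine predictive models for tables [1].

The quick kernel estimator of Cheng, Chu and Lin [2] meets these requirements when its bin width and bandwidth are held fixed. Those authors observe that summing their joint estimate over unwanted variables reproduces the estimate computed from the remaining columns. Their marginal and conditional analyses are built on such sums. However, a second-order kernel has squared error of order $n^{-4/(q+4)}$ in dimension $q$, whereas densities of smoothness $s$ can be estimated at rate $n^{-2s/(2s+q)}$ [3]. Higher-order kernels give up nonnegativity. The familiar nonnegative improvements [4, 5] give up the identity between margins.

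In this paper we ask how much accuracy must be lost to keep both properties. The answer depends on the number $D$ of columns that the method must handle, even if only two are examined. We work with smooth periodic densities bounded away from zero, and ignore logarithmic factors in this paragraph. For bivariate margins, coherence is free up to $D=n^{1/(s+1)}$. The best risk then grows as $D/n$, until it reaches the kernel rate at $D=n^{1/3}$. For margins of dimension $q\ge3$, a new barrier $n^{-4/(q+2)}$ is already present when $D$ is a large multiple of $\log^2n$. For subpolynomial $D$ and sufficiently large $s$, its exponent is attained.

Section 2 defines coherence, introduces the proposed estimator and reviews related work. Section 3 computes its margins. The main results are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2. COHERENT DENSITY ESTIMATION

Let $\mathbb T=\mathbb R/\mathbb Z$, $e(x)=\exp(2\pi\mathrm ix)$ and $\lambda=\log n$. Write $\|x\|$ for the distance from $x$ to the nearest integer. A *table* $(X_{ij})$ has $n$ rows and $d$ columns, with entries in $\mathbb T$. A *uniform column* has independent uniform entries.

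### 2.1. Coherent estimators

A *$D$-coherent estimator* assigns measurably to every table with $d\le D$ columns a probability density $\hat f_d$ on $\mathbb T^d$, subject to two conditions:

- Permuting the columns permutes the arguments of $\hat f_d$.
- Integrating out an argument gives the estimate for the table with that column deleted.

These conditions apply to all tables, including those in which some columns are functions of others. The estimator may depend on $n$ and $D$.

Given a table, draw $Y=(Y_1,\ldots,Y_d)$ from its estimate. We call $Y_j$ the *output* of column $j$. Coherence says that the conditional law of any set of outputs, given the table, depends only on their own columns. We use two consequences repeatedly:

- Columns can be added or removed, within the limit $D$, without changing the joint law of the other columns and their outputs.
- A column that is independent of a set of other columns is independent of those columns and their outputs jointly.

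### 2.2. The coupled rounding estimator

Divide each axis into bins $[ha,h(a+1))$, $a\in\mathbb Z_M$, where $M=1/h$ is odd. For each nonempty set $S$ of at most $q$ columns, let $\kappa_S:\mathbb Z_M^S\to[-1,1]$ be a function computed from those columns alone, symmetrically. These functions are chosen in Section 3. Our estimate is the density of the following draw.

1. Choose a row uniformly at random, and let $a$ be its vector of bin indices.
2. Add $D-d$ dummy labels to the $d$ column labels. Give the $D$ labels independent uniform colours from $\{1,\ldots,D\}$. Call a nonempty colour class *active* if it has at most $q$ members and no dummy.
3. Draw $\beta\in\{0,1\}^d$ with probability
$$2^{-d}\prod_{S\text{ active}}\Big\{1+\kappa_S(a_S)\prod_{j\in S}(-1)^{\beta_j}\Big\}.$$
4. Output $h(a+\beta)$ plus independent triangular noise on $[-h,h]$ in each coordinate.

Summing over one bit of an active class makes its other bits fair and independent. Replacing that column by a dummy has the same effect. Hence the estimator is exactly $D$-coherent.

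Several earlier ideas are related to this work. Our estimator starts from a histogram, as do those in [2, 6], and Section 3 uses hyperbolic cross truncation [7]. McConway [8] showed that a marginalization axiom forces opinion pools to be linear. A coherent estimator is also a *non-signalling strategy* whose questions are columns. The principle that such strategies cannot coordinate freely with many partners is called monogamy [9]. Brandão and Harrow [10] give a bound of order $D^{-1/2}$ for independent questions. In Section 5.3 we use dependent questions to obtain the order $D^{-1}$ needed here.

Lemma 5.3 adapts self-correction [11], the product test for coordinate functions [12], and the gate-by-gate analysis of non-signalling provers of Kalai, Raz and Rothblum [13]; see also [14]. We know of no published minimax analysis of coherence as a function of $D$.

## 3. THE MARGINAL ESTIMATORS

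For a set $Q$ of at most $q$ columns, let $p_Q(a)$ be $M^{|Q|}$ times the fraction of rows in cell $a$. Norms and densities on a grid refer to its uniform probability measure. Let $\tau_j$ shift a function forward by one step in coordinate $j$, and put
$$A_j=(1+\tau_j)/2,\qquad \nabla_j=(1-\tau_j)/2.$$
Let $\nabla_j^{-1}$ invert $\nabla_j$ on nonzero frequencies and annihilate functions constant in coordinate $j$. A set subscript denotes the product of the operators over that set.

Expanding the product in Step 3 shows that $(a+\beta)_Q$ has density
$$g_Q=\sum_{\mathcal P}\pi(\mathcal P)\,\nabla_UA_{Q\setminus U}\Big[p_Q\prod_{S\in\mathcal P}\kappa_S\Big].\tag{1}$$
Here $\mathcal P$ runs over families of disjoint nonempty subsets of $Q$, including the empty family. The set $U$ is their union, and $\pi(\mathcal P)$ is the probability that each is a colour class. We have
$$\pi(\mathcal P)\le\prod_{S\in\mathcal P}D^{1-|S|},\qquad \pi(\{Q\})=D^{1-|Q|}(1-1/D)^{D-|Q|}\ge D^{1-|Q|}/3.\tag{2}$$
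By Step 4, the marginal estimate is the multilinear interpolant of $g_Q$.

Represent frequencies by integers $|\nu_j|<M/2$. Let $k(\nu_j)$ be the number of binary digits of $|\nu_j|$, with $k(0)=0$. For a power of two $B$, let $H$ be the Fourier projection onto $\{\nu:\sum_jk(\nu_j)\le\log_2B\}$. Our target is
$$t_Q=A_QHp_Q.$$
Averaging $t_Q$ over coordinate $j$ gives $t_{Q\setminus\{j\}}$.

Define $\kappa_Q$ by induction on $|Q|$. Let $g_Q^\circ$ be (1) without the term $\mathcal P=\{Q\}$, and set
$$\kappa_Q=\frac{\nabla_Q^{-1}(t_Q-g_Q^\circ)}{\pi(\{Q\})\,p_Q}.\tag{3}$$
If $p_Q$ has a zero, or if (3) exceeds one in absolute value anywhere, *reset* $\kappa_Q$ to zero.

Suppose that no reset occurs for any subset of $Q$. Then $g_Q=t_Q$. Indeed, by induction and coherence, $t_Q-g_Q^\circ$ has average zero in each coordinate. The term supplied by (3) is therefore exactly $t_Q-g_Q^\circ$.

## 4. ASYMPTOTIC PROPERTIES

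We make the following assumptions.

(A1) The integer $q\ge2$ and the real numbers $s>2$ and $L>0$ are fixed.

(A2) The rows are independent with density $f\in\mathcal F_q$. This is the class of densities on $\mathbb T^q$ with $1/2\le f\le2$ and Hölder norm $\|f-1\|_{C^s}\le L$.

(A3) $D=D_n\ge q$, and $n$ is sufficiently large.

Positive constants $c,C,C_0,C_1$ depend only on $q,s,L$. Define
$$R_q(n,D)=\inf_{\hat f\ D\text{-coherent}}\ \sup_{f\in\mathcal F_q}E_f\|\hat f_q-f\|_2^2.$$

**Theorem 4.1**

Under (A1)–(A3), the coupled rounding estimator, suitably tuned, gives
$$R_q(n,D)\le C\lambda^{q+8}\Big[n^{-2s/(2s+q)}+\min\Big\{\Big(\frac{D^{q-1}}n\Big)^{4/(q+2)},\,n^{-4/(q+4)}\Big\}\Big].\tag{4}$$
If also $D\ge C_0\log^2n$, then
$$R_q(n,D)\ge c\Big[n^{-2s/(2s+q)}+\lambda^{-1}\min\Big\{\Big(\frac Dn\Big)^{4/(q+2)},\,n^{-4/(q+4)}\Big\}\Big].\tag{5}$$

The first term of (5) is the classical lower bound for unrestricted estimators [3], and holds for every $D$. The second rests on the following structural result.

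**Theorem 4.2**

Assume (A1), (A3) and $D\ge C_0\log^2n$. Suppose a $D$-coherent estimator satisfies $E_f\|\hat f_2-f\|_2^2\le\varepsilon^2$ for all $f\in\mathcal F_2$. Then there are a random *reference table* with at most $D/3$ columns, and a row index $I$ determined by their outputs, with the following property. If an independent uniform column $(X_{i0})$ is appended, its output satisfies
$$E\|Y_0-X_{I0}\|^2\le C(\varepsilon+1/n).\tag{6}$$

*Remark 4.1*

The bounds (4) and (5) meet in three situations.

- If $q=2$, then for every $D\ge2$, up to logarithmic factors,
$$R_2(n,D)\asymp n^{-s/(s+1)}+\min(D/n,\,n^{-2/3}).$$
The condition $D\ge C_0\log^2n$ can be dropped here, since otherwise the first term dominates.
- If $q\ge3$ and $C_0\log^2n\le D\le n^{o(1)}$, then
$$R_q(n,D)=n^{-\min\{2s/(2s+q),\,4/(q+2)\}+o(1)}.$$
In this range coherence preserves the classical exponent exactly when $s\le2q/(q-2)$.
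- If $D\ge n^{2/(q+4)}$, no coherent estimator improves on the second-order kernel rate by more than a factor of order $\log n$, however large $s$ is.

*Remark 4.2*

Under the hypotheses of Theorem 4.2, take any $d\le D/2$ uniform columns, with arbitrary dependence between them. Applying (6) to each gives
$$E\min_i\frac1d\sum_{j=1}^d\|Y_j-X_{ij}\|^2\le C(\varepsilon+1/n).$$
Thus bivariate accuracy alone forces a draw from a coherent estimate to be a near copy of one record.

## 5. PROOFS

### 5.1. The upper bound

Write $p$ for the $q$-variate histogram and $A=A_1\cdots A_q$. Multilinear interpolation does not increase the $L^2$ norm. The value of $AEp$ at a grid point is the average of $f$ over the centred cube of side $2h$, so its interpolant is within $Ch^2$ of $f$.

If $D^{q-1}>n^{2/(q+4)}$, take all $\kappa_S=0$ and $h\asymp n^{-1/(q+4)}$. The risk is at most $C(h^4+M^q/n)$, which proves (4).

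Otherwise choose
$$h^{q+2}\asymp D^{q-1}\lambda^{2q+1}/n,$$
and let $B$ be the least power of two above $\max\{n^{q/(2s+q)},nh^4\}$. Then $B\le n$ and $nh^q/\lambda\to\infty$. Put $\gamma=\lambda^{2q}(nB)^{-1/2}\le1$. We claim that, with probability $1-O(n^{-2})$, every nonempty $Q\subset\{1,\ldots,q\}$ satisfies
$$\tfrac14\le p_Q\le4,\qquad \|\nabla_Q^{-1}A_Q(1-H)p_Q\|_\infty\le C\gamma M^{|Q|}.\tag{7}$$

The first assertion follows from Bernstein's exponential inequality. For the second, put $r=|Q|$. The multiplier of $\nabla_j^{-1}A_j$ is $-\mathrm i\cot(\pi\nu_j/M)$ for $\nu_j\ne0$. Group the frequencies into $O(\lambda^q)$ blocks according to $k=(k(\nu_j))_j$, and write $|k|=\sum k_j$. Only blocks with all $k_j\ge1$ and $2^{|k|}>B$ contribute. Each has at most $2^{|k|}$ frequencies, on which the multiplier is $O(M^r2^{-|k|})$.

The convolution kernel of the operator in (7) therefore has supremum $O(M^r\lambda^q)$ and squared $L^2$ norm $O(M^{2r}\lambda^q/B)$. Bernstein's inequality and a union bound over the grid bound the contribution of $p_Q-Ep_Q$ by
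$$CM^r\{\lambda^{(q+1)/2}(nB)^{-1/2}+\lambda^{q+1}/n\}\le C\gamma M^r.$$

The mean $Ep_Q$ is the restriction to the grid of a function of bounded $C^s$ norm. By Jackson's theorem [15], that function is uniformly within $CK^{-s}$ of a trigonometric polynomial of degree less than $K$ in each variable. Block $k$ annihilates this polynomial when $K=2^{\max k_j-1}$, and this $K$ is at least $2^{|k|/q-1}$. By Abel summation and the logarithmic $L^1$ bound for Dirichlet kernels, the operator for block $k$ has sup-norm bound $CM^r2^{-|k|}\lambda^r$. Summing over blocks, the contribution of $Ep_Q$ is at most
$$CM^r\lambda^{2q}B^{-1-s/q}\le C\gamma M^r.$$
This proves (7).

In the sup norm, $\nabla_j^{-1}$ is bounded by $CM$ and $\nabla_j^{-1}\nabla_j$ by $2$. Put $z_S=D^{1-|S|}\|\kappa_S\|_\infty$. On the event (7), equations (1)–(3) give, before any reset,
$$z_Q\le C\Big\{\gamma M^{|Q|}+\sum_{\mathcal P\ne\emptyset,\{Q\}}M^{|Q\setminus U|}\prod_{S\in\mathcal P}z_S\Big\}.$$
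By induction, $z_Q\le C\gamma M^{|Q|}$. Since $B\ge nh^4$,
$$\|\kappa_Q\|_\infty\le CD^{q-1}\lambda^{2q}/(nh^{q+2})\le C/\lambda.$$
So no reset occurs, and the estimate is the interpolant of $AHp$.

The projection $H$ keeps $O(B\lambda^q)$ coefficients, each of variance at most $1/n$. It keeps all frequencies with $\max|\nu_j|<B^{1/q}/2$, so $\|(1-H)Ep\|_2\le CB^{-s/q}$. Off the event (7) we use $\|\hat f_q\|_2^2\le M^q\le n$. The risk is thus at most
$$C(h^4+B\lambda^q/n+B^{-2s/q}),$$
which gives (4). ∎

### 5.2. Proof of Theorem 4.2

Write $Y(Z)$ for the output of a column $Z$. We first show that accuracy on smooth bivariate densities forces the outputs to respect linear identities, even when the table has a singular law.

**Lemma 5.1**

Let the rows be independent copies of $(Z_1,\ldots,Z_r)$, where each $Z_j$ is uniform and $r$ is fixed. Suppose $\sum_j\alpha_je(k_jZ_j)=0$ almost surely, with $k_j\in\{1,2\}$ and $|\alpha_j|\le1$. Then
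$$E\Big|\sum_j\alpha_je(k_jY_j)\Big|^2\le Cr^2\varepsilon.$$

*Proof.* Let $u_m$ be the density of a sum of $m$ independent uniform unit vectors in the plane. Its characteristic function is $J_0(|t|)^m$, and the Bessel function satisfies $|J_0(t)|\le(1+ct^2)^{-1/4}$. By Fourier inversion, $mu_m(0)\to1/\pi$, and the derivatives of $u_m$ of any fixed order $l$ are uniformly $O(m^{-1-l/2})$.

Condition independent uniform $\Theta_0,\ldots,\Theta_m$ on $|\sum_ae(\Theta_a)|<\delta$, and take a weak limit point as $\delta\downarrow0$. The resulting law is exchangeable and rotation invariant, and $\sum_ae(\Theta_a)=0$. Each pair has density $\rho(x-y)$, where
$$\rho(x)=u_{m-1}(1+e(x))/u_{m+1}(0).$$
Since $\int\rho=1$ and each derivative of $\rho$ is $O(m^{-1/2})$, we have $\rho\to1$ in every $C^l$.

For each row and each $j$, take an independent copy $\Theta^j$ of this vector. Append the variables $Z_j^a=k_jZ_j+\Theta_a^j-\Theta_0^j$, $1\le a\le m$. Then
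$$e(k_jZ_j)+\sum_ae(Z_j^a)=0\quad\text{for each }j,\qquad \sum_{j,a}\alpha_je(Z_j^a)=0.\tag{8}$$
Two variables occurring in the same identity have a joint density of one of the forms
$$\rho(y-k_jx),\qquad\rho(x-y),\qquad E\{\rho(x-k_jZ_j)\rho(y-k_lZ_l)\}.$$
Fix $m=m(s,L)$ so large that all these densities lie in $\mathcal F_2$.

Expand the mean square of each expression in (8), and replace the variables by their outputs. Diagonal terms do not change. By coherence and the hypothesis, each other term changes by at most $\varepsilon$. The output versions of (8) therefore have mean squares $O(\varepsilon)$ and $O(r^2\varepsilon)$. Multiply the first expressions by $\alpha_j$, add them, and subtract the last. ∎

From now on $W$ is a uniform column and $\Gamma=\{0,1/32,\ldots,31/32\}\subset\mathbb T$.

**Lemma 5.2**

Let $\omega_1,\ldots,\omega_n$ be independent and identically distributed labels in a set $\Omega$ of size at most 32, independent of $W$. For every $F:\Omega\to\Gamma$, form the column $W^F=(W_i+F(\omega_i))_i$. With probability at least $1-C\varepsilon$, there is a label $\omega^*$ such that
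$$\|Y(W^F)-Y(W)-F(\omega^*)\|\le1/64\quad\text{for all }F.$$

*Proof.* In each row, the numbers $z=e(W_i)$ and $z_F=e(W_i^F)$ satisfy the linear system
$$z=z_0,\qquad z_F=\sum_{\omega\in\Omega}a_\omega e(F(\omega)),\quad\text{where }a_\omega=\operatorname{average}_{F'}\,z_{F'}e(-F'(\omega)).$$
By Lemma 5.1 and Markov's inequality, the exponentials of the outputs satisfy this system to within any fixed tolerance, with probability $1-O(\varepsilon)$.

Consider an exact solution in numbers of modulus one. The functions $F\mapsto e(F(\omega)-F(\omega'))$, $\omega\ne\omega'$, are distinct nontrivial characters of $\Gamma^\Omega$. Hence $|z_F|^2\equiv1$ forces $a_\omega\bar a_{\omega'}=0$ for $\omega\ne\omega'$. Thus $z_F=z\,e(F(\omega^*))$ for one $\omega^*$. By compactness, a sufficiently small fixed tolerance gives the conclusion. ∎

We now use arithmetic in $\mathbb F_2$, coordinatewise on vectors. Represent $x\in\mathbb F_2^n$ by the column $W+x/2$, and read from it the bit
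$$\operatorname{bit}(x)=1\{\|Y(W+x/2)-Y(W)\|>1/4\}.$$

**Lemma 5.3**

There are a reference table of $O(\log^2n)$ columns, including $W$, and an index $I$ determined by their outputs, such that for an independent uniform $x\in\mathbb F_2^n$,
$$P\{\operatorname{bit}(x)\ne x_I\}\le C\varepsilon+1/n.$$

*Proof.* **Step 1: tests.** A *test* consists of the five columns representing $u,v,w,w+uv,w+1$, where $u,v,w$ are independent uniform vectors. It *passes* if
$$\operatorname{bit}(w+uv)=\operatorname{bit}(w)+\operatorname{bit}(u)\operatorname{bit}(v),\qquad\operatorname{bit}(w+1)=\operatorname{bit}(w)+1.$$
By Lemma 5.2 with labels $(u_i,v_i,w_i)$, it fails with probability at most $C\varepsilon$.

Let $T$ be an odd integer of order $\log n$, with a large implied constant. Put $W$ and $T$ independent tests in the reference table. Let $\mathcal G$ be the event that at most $T/200$ of these tests fail. By Markov's inequality, $P(\mathcal G^c)\le C\varepsilon$.

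Take $T$ further independent tests whose vectors are independent of $W$ and of the reference tests. The $2T$ failure indicators are exchangeable. Conditioning on their sum and applying Hoeffding's inequality for sampling without replacement [16] gives
$$P(\mathcal G,\ \text{more than }T/100\text{ of the further tests fail})\le \exp(-cT).\tag{9}$$

**Step 2: ballots.** A *ballot* for a fixed vector $x$ consists of the columns representing $r_t$ and $r_t+x$, $1\le t\le T$, with new independent uniform vectors $r_t$. Its $t$th vote is $\operatorname{bit}(r_t)+\operatorname{bit}(r_t+x)$. Let $[x]$ be the majority vote. A ballot for the all-ones vector can be completed to $T$ tests, so (9) gives $P(\mathcal G,[1]\ne1)\le\exp(-cT)$.

We claim that, for any fixed $x,y$ and $z=1+xy$, three independent ballots satisfy
$$P(\mathcal G,\ [z]\ne1+[x][y])\le C\exp(-cT).\tag{10}$$
Fix $t$, and let $r,r',r''$ be the $t$th random vectors of the three ballots. List the four pairs in $\{r,r+x\}\times\{r',r'+y\}$ as $(u_k,v_k)$. Put $w_0=r''$ and $w_k=w_{k-1}+u_kv_k$. Then $w_4+1=r''+z$.

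Each of the triples $(u_k,v_k,w_{k-1})$, $1\le k\le4$, and $(u_4,v_4,w_4)$ is uniform. Add the missing columns to form these five tests, sharing the columns just named. If all five pass, then
$$\operatorname{bit}(r'')+\operatorname{bit}(r''+z)=1+\sum_{k=1}^4\operatorname{bit}(u_k)\operatorname{bit}(v_k).$$
The last sum is the product of the votes for $x$ and $y$. Apply (9) to each of the five kinds of test. On $\mathcal G$, outside an event of probability $5\exp(-cT)$, the votes violate the relation $z=1+xy$ for at most $T/20$ values of $t$.

The law of the votes is also invariant under separate permutations of the three ballots. Given the vote counts, the three sets of majority voters are therefore independent uniform subsets, each of size greater than $T/2$. By two applications of Hoeffding's inequality, their intersection has more than $T/10$ elements except with probability $2\exp(-cT)$. Some index in this intersection then satisfies the relation. This proves (10).

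**Step 3: the index.** Give the rows distinct binary codes of length $\ell=\lceil\log_2n\rceil$, and let $d_1,\ldots,d_\ell\in\mathbb F_2^n$ be the digit vectors. Complete the reference table with one ballot for each $d_l$. Put $\zeta=([d_1],\ldots,[d_\ell])$ and $I=\iota(\zeta)$, where $\iota$ decodes the row codes and sends unused codes to row 1.

Write $x\uparrow y=1+xy$. Every Boolean function $F$ of $\ell$ variables has a formula with $O(2^\ell)$ such gates, whose leaves are variables or the constant 1, and in which no gate has two variables as inputs. To see this, use $0=1\uparrow1$ and recurse on
$$F=(d_l\uparrow F_1)\uparrow\{(d_l\uparrow1)\uparrow F_0\},$$
where $F_0,F_1$ are the restrictions of $F$ to the two values of variable $l$.

For a formula $F$, let $\delta(F)=P(\mathcal G,[F(d_1,\ldots,d_\ell)]\ne F(\zeta))$. Here a variable uses its reference ballot, so its $\delta$ is zero. Any other formula uses a fresh ballot. Coherence and (10) give
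$$\delta(F'\uparrow F'')\le\delta(F')+\delta(F'')+C\exp(-cT).$$
Each use of this inequality involves only the reference table and $O(T)$ further columns. The whole formula is never placed in one table.

For any fixed $x$, apply this to $F(\cdot)=x_{\iota(\cdot)}$. Then $F(d_1,\ldots,d_\ell)=x$ and $F(\zeta)=x_I$, so
$$P([x]\ne x_I)\le P(\mathcal G^c)+Cn\exp(-cT)\le C\varepsilon+1/n.$$
Finally let $x$ be uniform. By Lemma 5.2, each vote differs from $\operatorname{bit}(x)$ with probability at most $C\varepsilon$. Markov's inequality gives $P\{[x]\ne\operatorname{bit}(x)\}\le C\varepsilon$. ∎

*Completion of the proof of Theorem 4.2.* Choose $C_0$ so that every table used in this subsection has at most $D/3$ columns. Each assertion below about outputs holds with probability $1-O(\varepsilon+1/n)$.

Let $V_i$ be the point of $\Gamma$ nearest to $X_{i0}-W_i$. The vector $V$ is uniform on $\Gamma^n$ and independent of the reference table. Apply Lemma 5.2 with labels $V_i$, and Lemma 5.3 to the five binary digit vectors of $V$. Together they identify $\omega^*$ as $V_I$. Hence
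$$\|Y(W+V)-Y(W)-V_I\|\le1/64.$$

Since $|e(X_{i0})-e(W_i+V_i)|\le1/10$, we can write
$$e(X_{i0})-e(W_i+V_i)=\{e(Z_i')+e(Z_i'')\}/20,$$
with $Z_i'-X_{i0}$ and $Z_i''-X_{i0}$ measurable functions of $X_{i0}-W_i$. All four variables are uniform. Lemma 5.1 gives $|e(Y_0)-e(Y(W+V))|\le1/8$, and so $\|Y_0-Y(W+V)\|\le1/32$. With $\xi_0=Y_0-X_{I0}$, it follows that
$$\|\xi_0-\{Y(W)-W_I\}\|\le1/16.\tag{11}$$

Now append the column $X_{i1}=2X_{i0}$. It too is uniform and independent of the reference table. Thus $\xi_1=Y_1-X_{I1}$ has the same law as $\xi_0$, and also satisfies (11). Lemma 5.1 gives $E\|\xi_1-2\xi_0\|^2\le C\varepsilon$. Since $\|\xi_0\|\le\|2\xi_0-\xi_1\|+\|\xi_1-\xi_0\|$, we obtain $P(\|\xi_0\|>1/4)\le C(\varepsilon+1/n)$.

Finally, we always have
$$2\|\xi_0\|\le\|\xi_1\|+\|\xi_1-2\xi_0\|+1\{\|\xi_0\|>1/4\}.$$
Taking root mean squares and using $E\|\xi_1\|^2=E\|\xi_0\|^2$ proves (6). ∎

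### 5.3. The lower bound

Theorem 4.2 shows that the estimate places mass near the observations. We show that small displacements cannot cancel the resulting noise.

Let $N$ be the largest odd integer not exceeding $\min\{D/4,n^{2/(q+4)}\}$. Define $h$ by
$$h^{q+2}=\eta N/(n\lambda),$$
where $\eta\in(0,1)$ is a small constant. The constants below do not depend on $\eta$. Suppose a $D$-coherent estimator has risk at most $h^4$ on $\mathcal F_q$. A contradiction will prove (5).

A member of $\mathcal F_2$, viewed as a function of $q$ variables, lies in $\mathcal F_q$, and marginalization contracts $L^2$. Theorem 4.2 therefore applies with $\varepsilon=h^2$. Append $q$ independent uniform columns to its reference table. With $\xi_j=Y_j-X_{Ij}$, we have $\sigma^2:=E\|\xi_j\|^2\le C_1^2h^2$. Set
$$b_1=b_2=b=(\lambda/N)^{1/2},\qquad b_j=6\sqrt q\,C_1h\quad(j\ge3),\qquad v=\prod_j(2b_j).$$
Then all $b_j\to0$, and
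$$\lambda\sigma^2/b^2\le CNh^2\to0,\qquad nvh^4\le C\eta.\tag{12}$$

**Step 1: a test statistic.** Let $\phi_j(x)=1\{\|x\|\le b_j\}-2b_j$. Let $w_j$ be the triangular density on $[-b_j/2,b_j/2]$, and put $\psi_j=w_j*\phi_j$. Then $|\psi_j|\le1$, $\int\psi_j=0$ and $\int\psi_j^2\le2b_j$. Also $\psi_j(x)=1-2b_j$ for $\|x\|\le b_j/2$.

Put $T_i=\prod_j\psi_j(Y_j-X_{ij})$. By the Cauchy–Schwarz inequality,
$$E\sum_iT_i=E\int(\hat f_q(y)-1)\sum_i\prod_j\psi_j(y_j-X_{ij})\,dy\le h^2\sqrt{nv}\le C\sqrt\eta.$$
By Markov's inequality,
$$ET_I\ge\prod_j(1-2b_j)-8\sigma^2\sum_jb_j^{-2}\ge1/2.$$
It therefore suffices to prove
$$\Big|E\sum_{i\ne I}T_i\Big|\le C\lambda\,\frac{\sigma^2}{b^2}\Big(1+\frac{\sqrt{nv}}N\Big)+o(1).\tag{13}$$
Indeed, by (12) the right side is at most $C\sqrt\eta+o(1)$, which gives the contradiction for small $\eta$.

**Step 2: reduction to a derivative.** For $i\ne I$, subtract $\psi_1(X_{I1}-X_{i1})$ from the first factor of $T_i$. This does not change the expectation, because $\int\psi_1=0$ and column 1 is independent of the other columns and their outputs. Then do the same for the second factor.

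Put $r_a(\xi)=w_1(\xi-a)-w_1(-a)$. For a row $i_0$ and $a\in\mathbb T^q$, define
$$V=1\{I=i_0\}\prod_{j\ge3}w_j(\xi_j-a_j),\qquad\chi(x)=\prod_{j=1}^q\phi_j(a_j+X_{i_0j}-x_j).$$
Let $E_\theta$ refer to the table in which row $i_0$ is uniform and, given that row, the others are independent with density $1+\theta\chi$. The reference table remains independent. Set
$$\Phi_{i_0,a}(\theta)=E_\theta\{V\,r_{a_1}(\xi_1)\,r_{a_2}(\xi_2)\}.$$
Writing out the convolutions $\psi_j=w_j*\phi_j$ gives
$$E\sum_{i\ne I}T_i=\sum_{i_0}\int_{\mathbb T^q}\Phi_{i_0,a}'(0)\,da.\tag{14}$$

**Step 3: many partners.** We claim that, for $|\theta|\le1/(4N)$,
$$\tfrac12|\Phi_{i_0,a}(\theta)-\Phi_{i_0,a}(-\theta)|\le\frac1N\{E_0Vr_{a_1}(\xi_1)^2\}^{1/2}\{E_0Vr_{a_2}(\xi_2)^2\}^{1/2}.\tag{15}$$

Let $\operatorname{Maj}:[-1,1]^N\to[-1,1]$ be the multilinear extension of the majority of $N$ signs. Its constant term is zero, and each linear coefficient equals
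$$\mu=2^{1-N}\binom{N-1}{(N-1)/2}\ge\frac1{2\sqrt N}.$$
Replace columns 1 and 2 by groups $G_1,G_2$ of $N$ columns each. The table still has at most $D$ columns. Give the new columns independent fair signs $\epsilon_j$. Keep row $i_0$ uniform. Given that row and the signs, draw the other rows independently with density
$$1+\theta\mu^{-2}m_1m_2\prod_{j=3}^q\phi_j(a_j+X_{i_0j}-x_j),$$
where
$$m_t=\operatorname{Maj}\big((\epsilon_j\phi_1(a_t+X_{i_0j}-x_j))_{j\in G_t}\big).$$
This density is nonnegative. Integrating out a variable of $G_t$ replaces its argument in $m_t$ by zero.

Put $S_t=N^{-1}\sum_{j\in G_t}\epsilon_jr_{a_t}(\xi_j)$. If we retain only $j\in G_1$ and $l\in G_2$ from the two groups, we obtain the model of Step 2 with parameter $\epsilon_j\epsilon_l\theta$. By coherence,
$$E(VS_1S_2)=\tfrac12\{\Phi_{i_0,a}(\theta)-\Phi_{i_0,a}(-\theta)\}.$$
If instead we delete either group, the remaining non-reference columns are independent and uniform, whatever the signs. The remaining table and its outputs are then independent of the signs, so
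$$E(VS_t^2)=N^{-1}E_0Vr_{a_t}(\xi_t)^2.$$
Since $V\ge0$, the Cauchy–Schwarz inequality proves (15).

Sum (15) over $i_0$ and integrate over $a$. Because $\sum_{i_0}\int V\,da_3\cdots da_q=1$, two more applications of Cauchy–Schwarz bound the total of the right sides by
$$\frac1N\Big[\int_{\mathbb T}\{Er_a(\xi_1)^2\}^{1/2}da\Big]^2\le\frac{Cb}N\,E\int_{\mathbb T}\Big(1+\frac{\|a\|^2}{b^2}\Big)r_a(\xi_1)^2\,da\le\frac{C\sigma^2}{Nb^2}.\tag{16}$$
For the last inequality, the inner integral is at most $C\|\xi_1\|^2/b^3$. When $\|\xi_1\|\le b$, this follows from the Lipschitz constant $4/b^2$ of $w_1$. Otherwise it follows from $w_1\le2/b$ and the fact that $r_a(\xi_1)$ vanishes unless $a$ is within $b/2$ of $0$ or $\xi_1$.

**Step 4: from values to the derivative.** The likelihood ratio in Step 2 is $\prod_{i\ne i_0}\{1+\theta\chi(X_i)\}$, where $\int\chi=0$ and $\int\chi^2\le v$. By orthogonality, its coefficient of $\theta^k$ has $L^2$ norm at most $(nv)^{k/2}$. The corresponding coefficient of $\Phi_{i_0,a}$ is thus at most $Cv^{-1}(nv)^{k/2}$ in absolute value.

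Put $\theta_0=(4N+2\sqrt{nv})^{-1}$. On $|\theta|\le\theta_0$, truncating at degree $K$ causes an error of at most $Cv^{-1}2^{-K}$. Bernstein's polynomial inequality [15] states that a polynomial $P$ of degree at most $K$ satisfies
$$|P'(0)|\le(K/\theta_0)\max_{|\theta|\le\theta_0}|P(\theta)|.$$
Apply it to the truncated odd part of $\Phi_{i_0,a}$. Equations (14)–(16) give
$$\Big|E\sum_{i\ne I}T_i\Big|\le\frac{CK}{\theta_0}\Big(\frac{\sigma^2}{Nb^2}+\frac nv\,2^{-K}\Big).$$
Both $1/v$ and $1/\theta_0$ are bounded by fixed powers of $n$. Taking $K$ to be a sufficiently large multiple of $\lambda$ proves (13), and with it Theorem 4.1. ∎

## 6. CONCLUSION

Nonnegative estimates with exactly matching margins have a statistical cost, and that cost depends on the width of the table. For smooth periodic densities bounded away from zero, we have found it up to logarithmic factors for bivariate margins at every width. For higher-dimensional margins we have found its exponent when $C_0\log^2n\le D\le n^{o(1)}$ and when $D\ge n^{2/(q+4)}$. Coupled rounding improves on kernel smoothing for narrow tables, while the kernel rate is essentially optimal for wide ones.

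The results are asymptotic, and the constants in the lower bounds are very large. For $q\ge3$, two questions remain open: the correct power of $D$ between those in (4) and (5), and whether the barrier $n^{-4/(q+2)}$ already holds for a bounded number of columns.

## REFERENCES

1. Klötergens C, Yalavarthi VK, Schmidt-Thieme L, Hanika T. Do tabular foundation models agree with themselves? arXiv:2608.06004, 2026.
2. Cheng KF, Chu CK, Lin DKJ. Quick multivariate kernel density estimation for massive data sets. *Applied Stochastic Models in Business and Industry* 2006; **22**:533–546.
3. Yang Y, Barron A. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 1999; **27**:1564–1599.
4. Terrell GR, Scott DW. On improving convergence rates for nonnegative kernel density estimators. *Annals of Statistics* 1980; **8**:1160–1163.
5. Gajek L. On improving density estimators which are not bona fide functions. *Annals of Statistics* 1986; **14**:1612–1618.
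6. Fan J, Marron JS. Fast implementations of nonparametric curve estimators. *Journal of Computational and Graphical Statistics* 1994; **3**:35–56.
7. Dũng D, Temlyakov V, Ullrich T. *Hyperbolic Cross Approximation*. Birkhäuser: Cham, 2018.
8. McConway KJ. Marginalization and linear opinion pools. *Journal of the American Statistical Association* 1981; **76**:410–414.
9. Masanes L, Acín A, Gisin N. General properties of nonsignaling theories. *Physical Review A* 2006; **73**:012112.
10. Brandão FGSL, Harrow AW. Quantum de Finetti theorems under local measurements with applications. arXiv:1210.6367, 2012.
11. Blum M, Luby M, Rubinfeld R. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences* 1993; **47**:549–595.
12. Bellare M, Goldreich O, Sudan M. Free bits, PCPs, and nonapproximability—towards tight results. *SIAM Journal on Computing* 1998; **27**:804–915.
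13. Kalai YT, Raz R, Rothblum RD. How to delegate computations: the power of no-signaling proofs. *Proceedings of the 46th ACM Symposium on Theory of Computing*, 2014; 485–494.
14. Chiesa A, Manohar P, Shinkar I. Testing linearity against non-signaling strategies. *Proceedings of the 33rd Computational Complexity Conference*, 2018.
15. Timan AF. *Theory of Approximation of Functions of a Real Variable*. Pergamon: Oxford, 1963.
16. Hoeffding W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 1963; **58**:13–30.
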